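\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newcommand{\R}{\mathbb R}
\newcommand{\bb}{\boldsymbol b}
\newcommand{\Pe}{\mathrm{Pe}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Div}{div}
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}[defn]{Lemma}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{rem}[defn]{Remark}

\title{Sharp block ranks and flow-independent $\cH^2$-matrix approximation
of the inverse of convection dominated finite element matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Saunier, Agelas, Anciaux Sedrakian, Ben Gharbia and Claeys proved that the solution operator of a convection-diffusion problem has rank $O(p^{d+1})$, at accuracy $e^{-p}$, between well separated tubes of streamlines of a non-vanishing $C^1$ field. We treat all well separated clusters and all bounded fields that satisfy the usual coercivity condition. We show that the rank is $O((p+\sqrt{p\,\Pe})^{d-1})$, where the P\'eclet number $\Pe$ measures only the flow entering the cluster. The bound is sharp in both parameters, and it reduces to $O(p^{d-1})$ for tubes. We also prove rank bounds for the $\mathbb P_1$ matrices, for every mesh size and every diffusion coefficient. It follows that their inverses have $\cH^2$-matrix approximations on the standard geometric cluster tree, which ignores the flow. In three dimensions, with $N$ unknowns, the storage is $O(Np)$ when the mesh P\'eclet number is bounded. With continuous interior penalty stabilization it is $O(N\log N\,(p+\log\log N))$, however small the diffusion is.
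\end{abstract}

\section*{Introduction}

The inverse of an elliptic finite element matrix is dense, but its blocks between well separated clusters have low numerical rank. At accuracy $e^{-p}$ in dimension $d$, the classical bound is $O(p^{d+1})$ \cite{BH,Bo,FMP}. Ma \cite{Ma} reduced it to $O(p^d)$. For continuous pure diffusion problems, Jin \cite{Jin} and Hauck, Ma and Peterseim \cite{HMP} recently obtained the local approximation estimate that corresponds to $O(p^{d-1})$.

Convection terms are allowed in \cite{Be,FMP,Ma}, but the bounds then depend on the P\'eclet number. The usual remedy, introduced by Le Borne \cite{LB,LB2}, is to adapt the partition to the flow. Saunier et al.\ \cite[Prop.~2.4 and~3.5]{S} justified such a strategy by proving a P\'eclet-independent bound $O(p^{d+1})$ for the continuous problem. Their clusters are tubes of streamlines, and the field must be $C^1$, non-vanishing and globally straightened by a diffeomorphism. The distance between admissible tubes is at least a fixed fraction of their length. The estimate therefore leaves out the interactions between nearby streamlines and gives no quasi-linear storage bound.

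We take a different route. We let the ranks depend on the P\'eclet number, find out exactly how, and show that nested bases absorb this growth. The results are the following.
\begin{itemize}
\item For arbitrary well separated clusters and bounded fields, \textbf{the rank is $O((p+\sqrt{p\,\Pe})^{d-1})$} (Theorem \ref{th:cont}). Tubes have $\Pe=0$, so the exponent $d+1$ of \cite{S} becomes $d-1$. The bound is sharp (Proposition \ref{pr:lower}).
\item We prove rank bounds for the Galerkin matrix and for the continuous interior penalty (CIP) matrix, with no relation between the mesh size and the diffusion (Theorem \ref{th:disc}).
\item For the Galerkin matrix, a P\'eclet-independent bound on tubes needs a resolution condition. We identify it up to a constant (Proposition \ref{pr:counter}). The matrix statement \cite[Prop.~2.5]{S} does not hold without it.
\item The inverse has an \textbf{$\cH^2$-matrix approximation of linear or quasi-linear size on the standard cluster tree}, uniformly in the field and in the diffusion. This holds for bounded mesh P\'eclet numbers in every dimension, and unconditionally for CIP in dimensions two and three (Theorem \ref{th:H2}).
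\end{itemize}

Several ingredients are borrowed. The weighted energy identity is the starting point of \cite{S}. The comparison of energy determinants is due to Li and Wang \cite{LW}. It was applied to approximation widths in \cite{Jin,HMP}, and its form with cell averages on successive layers is that of \cite{HMP}. Nested bases are built by successive projections as in \cite{Bo,Bo2}. Our contribution is the layer inequality for convection and for the two discrete schemes, the resulting rank and storage bounds, and the lower bounds.

Section \ref{s1} fixes the setting. Section \ref{s2} uses constant fields to find out what can be expected. Section \ref{s3} proves the upper bounds and builds the $\cH^2$-matrix. Section \ref{s4} concludes.

\section{Problem setting}\label{s1}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded connected Lipschitz polyhedral domain of diameter $D$. Given $\eps>0$ and $f\in L^2(\Omega)$, we look for $u\in H^1_0(\Omega)$ such that
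\begin{equation}\label{pb}
a(u,v):=\int_\Omega \eps\nabla u\cdot\nabla v+v\,\bb\cdot\nabla u+\beta uv=\int_\Omega fv\qquad\forall v\in H^1_0(\Omega).
\end{equation}
We assume only that $\bb$, $\Div\bb$ and $\beta$ are bounded and that
\[
\beta_*:=\beta-\tfrac12\Div\bb\ge\beta_0\ge0 .
\]
The field may vanish, be discontinuous, or have closed or chaotic streamlines. After dividing the equation by a constant, we have $|\bb|,|\beta|,|\beta-\Div\bb|\le1$. The adjoint problem has coefficients $-\bb$ and $\beta-\Div\bb$. It satisfies the same assumptions with the same $\beta_*$.

Functions in $H^1_0(\Omega)$ are extended by zero, and $\|\cdot\|_\omega$ is the norm of $L^2(\omega)$. For Lipschitz $\zeta$ and $u\in H^1_0(\Omega)$, integration by parts gives
\begin{equation}\label{id}
a(u,\zeta u)=\int_\Omega\zeta\,(\eps|\nabla u|^2+\beta_*u^2)+\eps\int_\Omega u\nabla u\cdot\nabla\zeta-\frac12\int_\Omega u^2\,\bb\cdot\nabla\zeta .
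\end{equation}

Consider a conforming, shape regular, quasi-uniform simplicial mesh with largest element diameter $h$. Let $V_h\subset H^1_0(\Omega)$ be the $\mathbb P_1$ space, with $N\ge1$ nodal basis functions $\psi_i$ and nodal interpolant $I_h$. Set
\[
a_h(u,v)=a(u,v)+\vartheta h^2\sum_F\int_F[\nabla u]\cdot[\nabla v],\qquad A_{ij}=a_h(\psi_j,\psi_i),
\]
where $F$ runs over the interior faces and $[\cdot]$ is the jump. The choice $\vartheta=0$ gives the Galerkin scheme of \cite{S}. A fixed $\vartheta>0$ gives the CIP scheme \cite{BuH}. We write $\mathbf u$ for the nodal vector of $u\in V_h$, and $|\cdot|$ for the Euclidean norm. A subset of $\Omega$ used as an index set stands for the nodes it contains.

The energy in a set $\omega$ is
\[
E(u;\omega)=\int_{\omega\cap\Omega}(\eps|\nabla u|^2+\beta_*u^2)+\vartheta h^2\sum_F\int_{F\cap\omega}|[\nabla u]|^2,\qquad E(u)=E(u;\R^d).
\]
In the continuous case we put $h=\vartheta=0$ and $a_h=a$. By \eqref{id} and Friedrichs' inequality,
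\[
a_h(u,u)=E(u)\ge\gamma\|u\|_\Omega^2,\qquad\gamma:=\beta_0+\eps/D^2 .
\]
The solution of \eqref{pb} therefore satisfies $E(u)\le\gamma^{-1}\|f\|_\Omega^2$. We normalize the inverse matrix as
\[
G=\gamma h^dA^{-1}.
\]
If $\mathbf u=Gy$, then $E(u)=\gamma h^d\,y\cdot\mathbf u$ and $\gamma h^d|\mathbf u|^2\le CE(u)$. Hence
\begin{equation}\label{stab}
E(u)\le C\gamma h^d|y|^2,\qquad\|G\|\le C,
\end{equation}
where $\|\cdot\|$ is the spectral norm.

\begin{defn}\label{df}
Fix $\eta\ge1$ and let $\tau,\sigma\subset\Omega$ be measurable. A \emph{separator} is a $1$-Lipschitz function $\phi:\R^d\to\R$, together with a number $0<\delta\le D$, such that
\[
\phi\le0\text{ on }\tau,\qquad\phi\ge\delta\text{ on }\sigma,\qquad\diam(\Omega\cap\{\phi<\delta\})\le\eta\delta .
\]
Its \emph{inflow speed} and its \emph{P\'eclet number} are
\[
B=\operatorname*{ess\,sup}_{\Omega\cap\{0<\phi<\delta\}}(-\bb\cdot\nabla\phi)_+\le1,\qquad\Pe=\frac{B\delta}{\eps}.
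\]
It is \emph{smooth} if $\nabla\phi$ is $(\eta/\delta)$-Lipschitz on $\{0<\phi<\delta\}$.
\end{defn}

\begin{rem}\label{rk:ex}
Suppose that the standard admissibility condition $\diam\tau\le2\eta_0\dist(\tau,\sigma)$ holds. Then $\phi=\dist(\cdot,\tau)$ and $\delta=\dist(\tau,\sigma)$ form a separator, with $\eta=2\eta_0+2$ and $\Pe\le\delta/\eps$.

In \cite[Prop.~3.5]{S} there is, in addition, a bi-Lipschitz map $(\Phi_1,\pi)$, with constant $C_\Phi$, from $\Omega$ onto a box $I\times\Gamma$. The component $\pi$ is constant along streamlines, and $\tau=\pi^{-1}(\Gamma_\tau)$ is a tube. Extend $\pi$ to $\R^d$ with the same Lipschitz constant and put $\phi=C_\Phi^{-1}\dist(\pi(\cdot),\Gamma_\tau)$. Then $\phi\ge C_\Phi^{-2}\dist(\cdot,\tau)$ and $\bb\cdot\nabla\phi=0$ in $\Omega$. This is a separator with $\delta=C_\Phi^{-2}\dist(\tau,\sigma)$, $\eta=C_\Phi^2(2\eta_0+2)$ and $\Pe=0$.
\end{rem}

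Throughout, $c$ and $C$ are positive constants that depend only on $\Omega$, $\eta$, $\vartheta$ and the regularity of the mesh. They do not depend on $\eps$, $h$, $\bb$, $\beta$ or $p$. The upper bounds for the continuous problem hold on any bounded open set $\Omega$, with constants that depend only on $d$ and $\eta$.

\section{The case of constant advection}\label{s2}

\subsection{A lower bound for the rank}

\begin{prop}\label{pr:lower}
Let $\Omega=(0,4)\times(0,1)^{d-1}$, $\sigma=\Omega\cap\{x_1<1\}$ and $\tau=\Omega\cap\{2<x_1<3\}$. Take $\beta=1$ and $\bb=Be_1$, with $B\ge0$ and $\max(\eps,B)=1$. The separator $\phi=2-x_1$, $\delta=1$ has $\Pe=B/\eps$. There are $c,p_0>0$, depending only on $d$, with the following property. For $p\ge p_0$, every operator within distance $e^{-p}$ of the map $L^2(\sigma)\ni f\mapsto u|_\tau\in L^2(\tau)$ has rank at least
\[
c\,(p+\sqrt{p\,\Pe})^{d-1}.
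\]
\end{prop}

\begin{proof}
Let $g_m$, $m\in\{1,2,\dots\}^{d-1}$, be the orthonormal Dirichlet eigenfunctions of $(0,1)^{d-1}$, with eigenvalues $\pi^2|m|^2$. Define $\lambda=\lambda_m>0$ by $\eps\lambda^2+B\lambda=1+\eps\pi^2|m|^2$, and set $\lambda'=\lambda+B/\eps$. Note that $\lambda\ge1/2$. With
\[
w(x_1)=e^{-\lambda x_1}-e^{-4\lambda}e^{\lambda'(x_1-4)},
\]
the product $wg_m$ solves the homogeneous equation and vanishes at $x_1=4$.

Fix a smooth $\chi$ that equals $0$ near $0$ and $1$ on $[1,4]$. Then $u_m=\chi wg_m\in H^1_0(\Omega)$ solves \eqref{pb} with
\[
f_m=(-\eps\chi''w-2\eps\chi'w'+B\chi'w)g_m ,
\]
which vanishes outside $\sigma$. Since $|w|\le1$ and $\eps|w'|\le2\lambda+1$, we have $\|f_m\|_\sigma\le C\lambda$. On $(2,3)$ we have $w\ge(1-e^{-1/2})e^{-3\lambda}$. Hence $\|u_m\|_\tau\ge ce^{-4\lambda}\|f_m\|_\sigma$.

Both families $(f_m)$ and $(u_m|_\tau)$ are orthogonal. Put $P=p/5$. For $p_0$ large, $\|u\|_\tau>e^{-p}\|f\|_\sigma$ for every nonzero $f$ in the span of the $f_m$ with $\lambda_m\le P$. An approximating operator must be injective on this span. As $\eps P^2+BP\ge P\ge2$, the condition $\lambda_m\le P$ holds whenever $\pi^2|m|^2\le(P^2+P\,\Pe)/2$. Counting these $m$ gives the claim.
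\end{proof}

The example also covers tubes of a non-vanishing field. For $\eps=1$, $\bb=e_2$ and $\beta=3/4$, the sets $\tau$ and $\sigma$ are tubes, and the substitution $u=e^{x_2/2}\tilde u$ leads to the case $B=0$. The rank is then at least $cp^{d-1}$.

\subsection{Tubes and the Galerkin matrix}

Spurious modes of centred schemes need not travel with the physical velocity \cite{Tr}. In two dimensions they can cross the tubes.

\begin{prop}\label{pr:counter}
There are an integer $\ell$ and a constant $c>0$ with the following property. Let $\Omega=(-\ell,\ell)^2$, $\bb=e_1$, $\beta=1$ and $\vartheta=0$, and consider the tubes $\sigma=\Omega\cap\{0<x_2<1\}$ and $\tau=\Omega\cap\{2<x_2<3\}$. Use the mesh of squares of side $h$, $1/h\in\mathbb N$, cut along the direction $(1,1)$. If $\eps=\kappa h^2$ with $\kappa>0$ fixed, the singular values satisfy
\[
\liminf_{h\to0}s_k\big(h^2A^{-1}|_{\tau\times\sigma}\big)\ge ce^{-36\kappa}\qquad\text{for every }k\ge1 .
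\]
\end{prop}

\begin{proof}
Index the nodes by $m\in\mathbb Z^2$. Put $\Sigma^\nu u_m=u_{m+\nu}+u_{m-\nu}$, $\partial^\nu u_m=u_{m+\nu}-u_{m-\nu}$ and $e_3=e_1+e_2$. On this mesh,
\[
A=\eps\,(4-\Sigma^{e_1}-\Sigma^{e_2})+\frac h6(2\partial^{e_1}-\partial^{e_2}+\partial^{e_3})+\frac{h^2}{12}(6+\Sigma^{e_1}+\Sigma^{e_2}+\Sigma^{e_3}).
\]
The last term is the mass matrix, which is at least $h^2/4$. Thus $\|h^2A^{-1}\|\le4$. For $w\in C_c^\infty(\Omega)$ put $w^\sharp_m=(-1)^{m_1+m_2}w(hm)$. Taylor's formula gives, uniformly over the nodes,
\[
h^{-2}Aw^\sharp=\tfrac13\big((-\partial_1+2\partial_2+2\lambda)w\big)^\sharp+O(h),\qquad\lambda=\tfrac12+12\kappa .
\]

Take $w=g(2x_1+x_2)e^{-\lambda x_2}\chi(x_2)$, where $g\in C_c^\infty(0,1)$, $\chi\in C_c^\infty(0,\ell)$, $\chi=1$ on $[1,\ell-1]$ and $|\chi'|\le2$. Then
\[
\tfrac13(-\partial_1+2\partial_2+2\lambda)w=\tfrac23\,g(2x_1+x_2)e^{-\lambda x_2}\chi'(x_2)=f+r,
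\]
where $f$ is supported in $\sigma$ and $r$ in $\{x_2\ge\ell-1\}$. With absolute constants and $\|g\|=\|g\|_{(0,1)}$,
\[
\|f\|_\Omega\le C\|g\|,\qquad\|r\|_\Omega\le Ce^{-3\lambda}e^{-(\ell-4)/2}\|g\|,\qquad\|w\|_\tau\ge\tfrac1{\sqrt2}e^{-3\lambda}\|g\| .
\]
Fix $\ell\ge4$, independently of $\kappa$, so that $4\|r\|_\Omega\le\frac12\|w\|_\tau$. We have
\[
h^2A^{-1}f^\sharp=w^\sharp-h^2A^{-1}(r^\sharp+O(h)).
\]
Let $g$ range over a fixed $k$-dimensional space. As $h\to0$, the norms $h|f^\sharp|$, $h|r^\sharp|$ and $h|w^\sharp|_\tau|$ converge to the corresponding $L^2$ norms, uniformly for $\|g\|=1$. For small $h$, the vectors $f^\sharp$ therefore form a $k$-dimensional space on which $|(h^2A^{-1}f^\sharp)|_\tau|\ge ce^{-3\lambda}|f^\sharp|$.
\end{proof}

So when $ph^2/\eps$ exceeds a large enough constant and $p$ is large, no rank bound that depends only on $p$ is possible. In particular \cite[Prop.~2.5]{S}, which is stated there without a detailed proof, cannot hold uniformly in $\eps$ and $h$.

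\section{Study of the general case}\label{s3}

Fix a separator. Let $X$ be $H^1_0(\Omega)$ or $V_h$, and define
\[
\cH=\{u\in X:\ a_h(u,v)=0\text{ for all }v\in X\text{ vanishing on }\Omega\cap\{\phi\ge\delta\}\}.
\]
This closed subspace contains the solutions whose load is supported in $\sigma$. We write $E_r(u)=E(u;\{\phi<r\})$.

\subsection{Caccioppoli inequality on a layer}

Let $\cQ_t$ be a Cartesian grid of closed cubes of diameter $t$. Poincar\'e's inequality gives
\begin{equation}\label{poinc}
\|u\|_Q\le t\|\nabla u\|_Q\qquad\text{if }Q\in\cQ_t\text{ and }\textstyle\int_Qu=0 .
\end{equation}
For the CIP scheme we need a second order analogue.

\begin{lem}\label{lm:P2}
There is $\Lambda_0$, depending only on $\Omega$, such that the following holds. If $t\ge h$, $Q\in\cQ_t$, $u\in V_h$ and $\int_Q\nabla u=0$, then
\[
\|\nabla u\|_Q^2\le C\,\frac{t^2}h\sum_F\int_{F\cap Q^*}|[\nabla u]|^2,\qquad Q^*=\{\dist(\cdot,Q)\le\Lambda_0t\}.
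\]
\end{lem}

\begin{proof}
We may assume that $Q$ meets $\Omega$. Let $w$ be the continuous piecewise affine vector field whose value at each vertex is the average of $\nabla u$ over the elements containing that vertex. As $\Omega$ is Lipschitz, these elements are connected through interior faces. So on each element $T$,
\[
\|\nabla u-w\|_T^2+h^2\|\nabla w\|_T^2\le Ch\sum_{F\cap T\ne\emptyset}\int_F|[\nabla u]|^2 .
\]
There are also $\Lambda_1=\Lambda_1(\Omega)$ and a constant vector $\xi$ such that
\[
\|w-\xi\|_{Q\cap\Omega}\le Ct\|\nabla w\|_{\Omega\cap\{\dist(\cdot,Q)\le\Lambda_1t\}} .
\]
For small $t$ this is Poincar\'e's inequality on $Q$, or on a bi-Lipschitz image in $\Omega$ of a cube of size $t$ that covers $Q\cap\Omega$. For the other $t$ it is Poincar\'e's inequality on $\Omega$. Since $\nabla u$ has zero mean on $Q\cap\Omega$, we have $\|\nabla u\|_Q\le\|\nabla u-\xi\|_{Q\cap\Omega}$. The claim follows with $\Lambda_0=\Lambda_1+2$.
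\end{proof}

Put $\Lambda=\Lambda_0+5$ if $\vartheta>0$, and $\Lambda=5$ otherwise.

\begin{lem}\label{lm:layer}
Let $t>0$, $t\ge h$ and $\Lambda t\le r\le\delta-\Lambda t$. Let $\cQ(r)$ be the set of cubes of $\cQ_t$ that meet $\Omega\cap\{|\phi-r|\le3t\}$. Suppose that $u\in\cH$ satisfies $\int_Qu=0$ and $\int_Q\nabla u=0$ for all $Q\in\cQ(r)$. Then
\begin{equation}\label{layer}
E_{r-\Lambda t}(u)\le K\big(E_{r+\Lambda t}(u)-E_{r-\Lambda t}(u)\big),\qquad K=C_1\Big(1+\frac{Bt+\rho}{\eps}\Big),
\end{equation}
with $\rho=h$ and a constant $C_1\ge1$. If $\vartheta=0$ and the separator is smooth, one may take $\rho=h^2/t$. If $\vartheta>0$, one may also take $K=C_1(t/h)^3$.
\end{lem}

\begin{proof}
Let $U$ be the union of the cubes in $\cQ(r)$. Then $U\subset\{|\phi-r|\le4t\}$, and \eqref{poinc} gives $\|u\|_U\le t\|\nabla u\|_U$. Fix a smooth nonincreasing $\chi$ with $\chi=1$ on $(-\infty,0]$ and $\chi=0$ on $[1,\infty)$, and put $\zeta=\chi((\phi-r)/t)$. In $\Omega$, the gradient of $\zeta$ vanishes outside $U$, and
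\[
|\nabla\zeta|\le C/t,\qquad\bb\cdot\nabla\zeta\le CB/t .
\]
Hence \eqref{id} yields
\begin{equation}\label{e1}
a(u,\zeta u)\ge\int_{\Omega\cap\{\phi\le r\}}(\eps|\nabla u|^2+\beta_*u^2)-C(\eps+Bt)\|\nabla u\|_U^2 .
\end{equation}
We test with $v=\zeta u$ in the continuous case and with $v=I_h(\zeta u)$ in the discrete case. This function vanishes on $\{\phi\ge r+2t\}$, so $a_h(u,v)=0$. In the discrete case two more terms have to be estimated.

\emph{Interpolation error.} The function $e=v-\zeta u$ vanishes on the elements where $\zeta$ is constant. Every other element $T$ lies in $\{|\phi-r|\le2t\}$, hence in $U$. On $T$, subtracting a constant from $\zeta$ does not change $e$, so we may assume $|\zeta|\le Ch/t$ there. Inverse estimates then give
\[
\|e\|_T+h\|\nabla e\|_T\le C(h/t)\|u\|_T .
\]
If the separator is smooth, then $|\nabla^2\zeta|\le C/t^2$ on $T$. The $W^{2,\infty}$ interpolation estimate and inverse estimates give
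\[
\|e\|_T\le Ch^2\big(t^{-1}\|\nabla u\|_T+t^{-2}\|u\|_T\big).
\]
For either value of $\rho$ we get $\|\nabla e\|_U\le C\|\nabla u\|_U$ and $\|e\|_U\le C\rho\|\nabla u\|_U$. Since $t\le D$, it follows that
\begin{equation}\label{e2}
|a(u,e)|\le C(\eps+\rho)\|\nabla u\|_U^2,\qquad\|\nabla v\|_U\le C\|\nabla u\|_U .
\end{equation}

\emph{Penalty term.} If a face contains a point with $\phi<r-t$, then $v=u$ on both adjacent elements. Such faces contribute at least the penalty part of $E_{r-\Lambda t}(u)$. If a face contains a point with $\phi>r+2t$, then $v=0$ on both adjacent elements. For the remaining faces both adjacent elements lie in $U$. By scaling and \eqref{e2}, their total contribution is at most
\[
C\vartheta h\|\nabla u\|_U\|\nabla v\|_U\le C\vartheta h\|\nabla u\|_U^2
\]
in absolute value.

Combining these estimates with \eqref{e1}, we obtain in all cases
\[
E_{r-\Lambda t}(u)\le C(\eps+Bt+\rho)\|\nabla u\|_U^2 .
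\]
Let $E'$ denote the difference of energies in \eqref{layer}. Then $\eps\|\nabla u\|_U^2\le E'$, which gives the first value of $K$. Now let $\vartheta>0$. The sets $Q^*$, $Q\in\cQ(r)$, have bounded overlap and lie in $\{|\phi-r|<\Lambda t\}$. Lemma \ref{lm:P2} gives $\|\nabla u\|_U^2\le Ct^2h^{-3}E'$. As $Bt+h\le2t$ and $t\ge h$, we get $E_{r-\Lambda t}(u)\le C(t/h)^3E'$.
\end{proof}

\subsection{Local approximation}

The next lemma is the determinant argument of \cite{LW,HMP} in algebraic form.

\begin{lem}\label{lm:det}
Let $q_0\le q_1\le\dots\le q_J$ be continuous nonnegative quadratic forms on a real Hilbert space, and let $0<\theta<1$. Suppose that $q_{j-1}\le\theta q_j$ on a subspace of codimension at most $m_j$, for $1\le j\le J$. Then $q_0\le\theta^{J/2}q_J$ on a closed subspace of codimension at most $2J^{-1}\sum_jm_j$.
\end{lem}

\begin{proof}
Suppose that $q=q_0-\theta^{J/2}q_J$ is positive definite on a subspace $W$ of finite dimension $k\ge1$. Then all $q_j$ are positive definite on $W$. By the min-max principle, at least $k-m_j$ eigenvalues of $q_{j-1}$ relative to $q_j$ on $W$ are at most $\theta$. The others are at most $1$. Taking determinants in a fixed basis of $W$ gives
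\[
\theta^{kJ/2}<\frac{\det q_0}{\det q_J}=\prod_{j=1}^J\frac{\det q_{j-1}}{\det q_j}\le\theta^{kJ-\sum_jm_j}.
\]
Thus $k<2J^{-1}\sum_jm_j$. Choose $W$ of maximal dimension, possibly zero. Its $q$-orthogonal complement is closed and has codimension $\dim W$. By maximality, $q\le0$ on this complement.
\end{proof}

Let $p\ge1$ be real. In the continuous case we set $n=p+\sqrt{p\,\Pe}$. In the discrete case, $n$ may be any of the following numbers:
\begin{equation}\label{n}
\begin{array}{lll}
\text{(a)}&1+\delta/h,&\\[2pt]
\text{(b)}&p+\sqrt{p\,\Pe}+ph/\eps,&\\[2pt]
\text{(c)}&p+\sqrt{p\,\delta/\eps},&\\[2pt]
\text{(d)}&p+\sqrt{p\,\Pe},&\text{if $\vartheta=0$, the separator is smooth and }ph^2\le c_*\eps\delta,\\[2pt]
\text{(e)}&1+p^{1/4}(\delta/h)^{3/4},&\text{if }\vartheta>0 .
\end{array}
\end{equation}
Here $c_*=1/(128\Lambda C_1)$.

\begin{prop}\label{pr:key}
There is a closed subspace $Z\subset\cH$ of codimension at most $Cn^{d-1}$ such that every $z\in Z$ satisfies
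\begin{equation}\label{decay}
E_{\delta/4}(z)\le e^{-2p}E_{\delta/2}(z).
\end{equation}
Moreover, $\gamma\|z\|_\tau^2\le E_{\delta/4}(z)$ in the continuous case, and $\gamma h^d\,|\mathbf z|_\tau|^2\le CE_{\delta/4}(z)$ in the discrete case. For the choice \emph{(a)} one has $E_{\delta/4}=0$ on $Z$.
\end{prop}

\begin{proof}
\emph{Step 1: the choice (a).} It suffices to make $z$ vanish on all elements that meet $\{\phi<\delta/4\}$. If $\delta<8h$, these elements have a bounded number of nodes, and we require $z$ to vanish at them.

If $\delta\ge8h$, the set $\{\delta/2\le\phi<3\delta/4\}$ contains at most $C(\delta/h)^d$ nodes. It also contains $\lfloor\delta/(8h)\rfloor$ disjoint strips $\{r\le\phi<r+2h\}$. One of these strips has at most $C(\delta/h)^{d-1}$ nodes. Let $Z$ consist of the $z\in\cH$ that vanish at these nodes. For $z\in Z$, let $w\in V_h$ equal $z$ at the nodes where $\phi<r$, and $0$ at the others. Nodes at distance more than $2h$ are not coupled by $a_h$. Hence $a_h(w,w)=a_h(z,w)=0$, and $w=0$. Since $\delta/4+h\le r$, this is what we needed.

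\emph{Step 2: the continuous case and the choices (b), (d), (e).} Put
\[
J=\lceil16C_1n\rceil,\qquad t=\frac\delta{8\Lambda J}.
\]
If $t<h$, then $1+\delta/h\le Cn$ and Step 1 applies. So assume $t\ge h$.

Let $q_j=E_{\delta/4+2j\Lambda t}$ for $0\le j\le J$, so that $q_0=E_{\delta/4}$ and $q_J=E_{\delta/2}$. Apply Lemma \ref{lm:layer} with $r_j=\delta/4+(2j-1)\Lambda t$. It gives $q_{j-1}\le\theta q_j$ on a subspace of $\cH$ of codimension at most $m_j=(d+1)\#\cQ(r_j)$, where
\[
\theta=\frac K{K+1}\le e^{-1/(2K)} .
\]
The families $\cQ(r_j)$ are disjoint, and all their cubes meet a set of diameter at most $\eta\delta$. Hence $\sum_jm_j\le CJ^d$. By Lemma \ref{lm:det}, $E_{\delta/4}\le e^{-J/(4K)}E_{\delta/2}$ on a closed subspace of codimension at most $CJ^{d-1}$.

To obtain \eqref{decay} we check that $8pK\le J$. Except for the choice (e), we have $pBt/\eps\le p\,\Pe/J\le\sqrt{p\,\Pe}$. Therefore
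\[
8pK\le8C_1\big(p+\sqrt{p\,\Pe}+p\rho/\eps\big).
\]
In the continuous case and for (b), the right side equals $8C_1n\le J$. For (d), $p\rho/\eps=8\Lambda Jph^2/(\eps\delta)\le8\Lambda c_*J$, so the right side is at most $8C_1n+J/2\le J$. For (e),
\[
8pK\le8C_1\,p\,(\delta/h)^3J^{-3}\le8C_1n^4J^{-3}\le J .
\]

Finally we impose $\int_Qz=0$ on the cubes of $\cQ_{\delta/16}$ that meet $\Omega\cap\{\phi\le\delta/8\}$. Their number is bounded and they lie in $\{\phi<\delta/4\}$. By \eqref{poinc} and $\delta\le D$,
\[
\gamma\|z\|^2_{\{\phi\le\delta/8\}}\le E_{\delta/4}(z).
\]
The set $\{\phi\le\delta/8\}$ contains $\tau$. Since $h\le t\le\delta/8$, it also contains every element with a node in $\tau$. This gives the two remaining inequalities.

\emph{Step 3: the choice (c).} We have $\min(ph/\eps,\delta/h)\le\sqrt{p\delta/\eps}$ and $\Pe\le\delta/\eps$. So the smaller of the numbers (a) and (b) is at most twice the number (c).
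\end{proof}

\begin{thm}\label{th:cont}
Let $\tau$ and $\sigma$ have a separator, and let $p\ge1$. There is a space $V\subset H^1_0(\Omega)$ with
\[
\dim V\le C\,(p+\sqrt{p\,\Pe})^{d-1}
\]
such that, for every $f\in L^2(\Omega)$ vanishing outside $\sigma$, the solution $u$ of \eqref{pb} has an approximation $v\in V$, linear in $f$, with
\[
\|u-v\|_\tau\le\frac{e^{-p}}\gamma\|f\|_\Omega,\qquad
\|\nabla(u-v)\|_\tau\le C\,\frac{\sqrt{1+\Pe}}\delta\,\frac{e^{-p}}\gamma\|f\|_\Omega .
\]
\end{thm}

\begin{proof}
Equip $\cH$ with the scalar product associated with $E$. Let $V$ be the orthogonal complement of $Z$ in $\cH$, and let $v$ be the projection of $u\in\cH$ onto $V$. Then $z=u-v\in Z$ and
\[
\gamma\|z\|_\Omega^2\le E(z)\le E(u)\le\gamma^{-1}\|f\|_\Omega^2 .
\]
The first estimate follows from Proposition \ref{pr:key}.

For the second, take $\zeta=\chi(2\phi/\delta-1)$, with $\chi$ as in the proof of Lemma \ref{lm:layer}. Then $a(z,\zeta^2z)=0$. Identity \eqref{id} with the weight $\zeta^2$ and Young's inequality give
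\[
E_{\delta/2}(z)\le C\Big(\frac\eps{\delta^2}+\frac B\delta\Big)\|z\|_\Omega^2=C\eps\,\frac{1+\Pe}{\delta^2}\|z\|_\Omega^2 .
\]
We conclude with \eqref{decay} and $\eps\|\nabla z\|_\tau^2\le E_{\delta/4}(z)$.
\end{proof}

In the setting of \cite[Prop.~3.5]{S} we have $\gamma\ge\beta_0>0$, and $\Pe=0$ by Remark \ref{rk:ex}. Both estimates of that proposition thus hold with a space of dimension $O(p^{d-1})$ instead of $O(p^{d+1})$. By Proposition \ref{pr:lower}, the dimension in Theorem \ref{th:cont} is optimal up to a constant factor, jointly in $p$ and $\Pe$.

\begin{thm}\label{th:disc}
Let $\tau$ and $\sigma$ have a separator. Let $\eps,h>0$ and $p\ge1$ be arbitrary, and let $n$ be any of the numbers \eqref{n}. There is a space $V_\tau\subset\R^\tau$ of dimension at most $Cn^{d-1}$ such that
\begin{equation}\label{loc}
\gamma h^d\dist(\mathbf u|_\tau,V_\tau)^2\le Ce^{-2p}E_{\delta/2}(u)\qquad\forall u\in\cH .
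\end{equation}
Consequently $G|_{\tau\times\sigma}$ lies within spectral distance $Ce^{-p}$ of a matrix of rank at most $Cn^{d-1}$. For the choice \emph{(a)} both errors vanish.
\end{thm}

\begin{proof}
Let $Z^\perp$ be the orthogonal space of $Z$ in $\cH$ for the semidefinite form $E_{\delta/2}$. Minimizing $E_{\delta/2}(u-z)$ over $z\in Z$ shows that $\cH=Z+Z^\perp$. Choose a complement $V\subset Z^\perp$ of $Z$, and let $V_\tau$ consist of the nodal vectors of $V$ restricted to $\tau$. If $u=v+z$ with $v\in V$ and $z\in Z$, then $E_{\delta/2}(z)\le E_{\delta/2}(u)$. So \eqref{loc} follows from Proposition \ref{pr:key}.

If $y$ is supported in $\sigma$ and $\mathbf u=Gy$, then $u\in\cH$. By \eqref{stab} and \eqref{loc}, $\dist((Gy)|_\tau,V_\tau)\le Ce^{-p}|y|$. It remains to project the columns of $G|_{\tau\times\sigma}$ orthogonally onto $V_\tau$.
\end{proof}

For tubes, (b) gives the rank $O(p^{d-1})$ when $h\le\eps$. For tubes with a smooth separator, (d) gives the same rank when $ph^2\le c_*\eps\delta$. The separator $\phi=2-x_2$ in Proposition \ref{pr:counter} is smooth, so this condition is sharp up to the value of $c_*$.

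\subsection{Partitioning}

We use the standard dyadic tree. Let $L\ge2$ be the smallest integer with $2^Lh>D$. Then $2^Lh\le4D$ and $2^{Ld}\le CN$. Enclose $\Omega$ in a half-open cube of side $2^Lh$ and subdivide it dyadically. The cubes of level $j$, $0\le j\le L$, have side $2^jh$. There are at most $CN2^{-jd}$ of them, and those of level $0$ contain a bounded number of nodes. We discard the cubes without nodes.

Two cubes of the same level are \emph{neighbours} if their closures meet. They form an \emph{admissible pair} if they are not neighbours but their fathers are. The admissible pairs and the pairs of neighbours of level $0$ partition the matrix. Each cube is admissible with at most $6^d$ others.

An $\cH^2$-matrix \cite{Bo2} on this partition has row spaces $W_Q\subset\R^Q$ and column spaces $\widetilde W_Q\subset\R^Q$. Both families are nested: the space of a cube lies in the direct sum of the spaces of its sons. The block of an admissible pair $(Q,Q')$ belongs to $W_Q\otimes\widetilde W_{Q'}$. One stores the near field blocks, the bases of level $0$, the transfer matrices between fathers and sons, and one coefficient matrix per admissible pair. Suppose the dimensions on level $j$ are at most $k_j\ge1$. Then the storage, and the cost of a matrix-vector product, are at most
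\begin{equation}\label{cost}
CN\sum_{j=0}^{L-2}2^{-jd}k_j^2 .
\end{equation}

\begin{thm}\label{th:H2}
For all $\eps,h>0$ and $p\ge1$ there is an $\cH^2$-matrix $G_p$ on this partition with
\[
\|G-G_p\|\le Ce^{-p},
\]
whose storage and matrix-vector cost are at most $CNR$. The factor $R$ can be chosen as follows.
\begin{enumerate}
\item[(i)] For both schemes, with $\mu=p(1+h/\eps)$: $R=\log(2\mu)$ if $d=2$, and $R=\mu^{d-2}$ if $d\ge3$.
\item[(ii)] For the CIP scheme: $R=\log(2p)$ if $d=2$, and $R=L\,(p+\log L)$ if $d=3$. Here $L\le C\log(2N)$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Step 1: local spaces.} Let $Q$ have level $j$, with $1\le j\le L-2$. Write $2Q$ and $3Q$ for its concentric dilates. Then $\phi=\dist(\cdot,Q)$ and $\delta=2^jh\le D$ separate $\Omega\cap Q$ from $\Omega\setminus3Q$, with $\eta=\sqrt d+2$. Moreover $\{\phi<\delta/2\}\subset2Q$.

Put $j_*=\lceil\log_2\mu\rceil$ in case (i) and $j_*=\lceil\log_2p\rceil$ in case (ii). For $j\le j_*$ we apply Theorem \ref{th:disc} with the exact choice (a), and we set $p_j=\infty$. For $j=j_*+i$, $i\ge1$, we apply it with the accuracy parameter
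\[
p_j=p+2\log(1+i),
\]
using (c) in case (i) and (e) in case (ii). This gives spaces $V_Q\subset\R^Q$, and $\sum_je^{-p_j}\le e^{-p}$. The adjoint problem gives spaces $\widetilde V_Q$ with the same properties for $G^T$.

\emph{Step 2: nested spaces.} Let $W_Q=\R^Q$ on level $0$. Given the spaces of level $j-1$, let $P_{j-1}$ be the orthogonal projection of $\R^N$ onto their direct sum. For $Q$ of level $j$ put $W_Q=P_{j-1}V_Q$. These spaces are nested, and $\dim W_Q\le\dim V_Q$.

The difference $P_{j-1}-P_j$ is an orthogonal projection. It is block diagonal with respect to the cubes of level $j$, and it vanishes on each $V_Q$. Therefore
\begin{equation}\label{proj}
|(P_{j-1}-P_j)x|^2\le\sum_{Q\text{ of level }j}\dist(x|_Q,V_Q)^2\qquad\forall x\in\R^N .
\end{equation}
Define $\widetilde W_Q$ and $\widetilde P_j$ in the same way from $\widetilde V_Q$.

\emph{Step 3: the error.} Let $M_j$ be obtained from $G$ by setting to zero the blocks of all pairs of neighbours of level $j$. Then $M_{L-1}=0$, and $M_j-M_{j+1}$ consists of the admissible blocks of level $j$. Hence
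\[
G_p=(G-M_0)+\sum_{j=0}^{L-2}P_j(M_j-M_{j+1})\widetilde P_j
\]
is an $\cH^2$-matrix. Since $P_0=\widetilde P_0=I$, summation by parts gives
\begin{equation}\label{tele}
G-G_p=\sum_{j=1}^{L-2}\Big((P_{j-1}-P_j)M_j\widetilde P_{j-1}+P_jM_j(\widetilde P_{j-1}-\widetilde P_j)\Big).
\end{equation}

Fix $j$ and $y\in\R^N$. For $Q$ of level $j$, let $y_Q$ equal $y$ at the nodes of $3Q$ and $0$ elsewhere. Let $u$ and $u_Q$ be the functions with nodal vectors $Gy$ and $Gy_Q$. Then $(M_jy)|_Q=(\mathbf u-\mathbf u_Q)|_Q$, and $u-u_Q$ belongs to the space $\cH$ associated with $Q$. The cubes $3Q$ have bounded overlap. By \eqref{proj}, \eqref{loc} and \eqref{stab},
\[
|(P_{j-1}-P_j)M_jy|^2\le\frac{Ce^{-2p_j}}{\gamma h^d}\sum_Q\big(E(u;2Q)+E(u_Q)\big)\le Ce^{-2p_j}|y|^2 .
\]
The same argument for $G^T$ gives $\|M_j(\widetilde P_{j-1}-\widetilde P_j)\|\le Ce^{-p_j}$. So \eqref{tele} yields $\|G-G_p\|\le Ce^{-p}$.

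\emph{Step 4: the cost.} For $j\le j_*$ we may take $k_j=C2^{j(d-1)}$. These levels contribute at most $C\sum_{j\le j_*}2^{j(d-2)}\le CR$ to the sum in \eqref{cost}. Now let $j=j_*+i$ with $i\ge1$, and note that $p_j\le3pi$.

In case (i) we have $\mu2^i\le2^j\le2\mu2^i$. Thus
\[
n=p_j+\sqrt{p_j2^jh/\eps}\le C\mu\,i\,2^{i/2},\qquad
2^{-jd}k_j^2\le C\mu^{d-2}\,i^{2d-2}\,2^{-i}.
\]
The sum over $i$ is at most $C\mu^{d-2}$.

In case (ii) we have $n\le2p_j^{1/4}2^{3j/4}$, and so
\[
2^{-jd}k_j^2\le Cp_j^{(d-1)/2}\,2^{j(d-3)/2}.
\]
For $d=2$ this is at most $C(i2^{-i})^{1/2}$, because $2^j\ge p2^i$. This is summable. For $d=3$ it is at most $C(p+\log L)$, and there are at most $L$ levels.
\end{proof}

\begin{rem}
Part (i) gives the storage $O(Np)$ in three dimensions whenever $h\le C\eps$. This includes the artificial diffusion scheme, in which $\eps$ is replaced by $\max(\eps,h)$. Part (ii) needs no lower bound on $\eps$. For comparison, the exact ranks (a) alone give $O(N\log N)$ for $d=2$ and $O(N^{4/3})$ for $d=3$. Nesting is essential to the argument: without it, a block of level $j$ would cost $2^{jd}k_j$ instead of $k_j^2$.
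\end{rem}

\section{Conclusion}\label{s4}

The numerical rank between two well separated clusters is governed by the flow that crosses the gap between them. In the worst case its order is exactly $(p+\sqrt{p\,\Pe})^{d-1}$. Tubes are the case $\Pe=0$, and the bound needs no smoothness or topological assumption on the field.

For standard clusters the ranks do grow with the P\'eclet number. For $d\le3$ and fixed accuracy, however, their squares grow at most like the number of nodes in the cluster, provided the mesh P\'eclet number is bounded or CIP stabilization is used. The $\cH^2$ format then gives P\'eclet-robust compression with a partition that uses no information on the flow.

These are existence results for the inverse, with Dirichlet conditions and quasi-uniform meshes. We have not analysed the cost of computing $G_p$, nor the hierarchical LU factorization tested numerically in \cite{S}.

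\begin{thebibliography}{99}
\bibitem{Be} M. Bebendorf, Efficient inversion of the Galerkin matrix of general second-order elliptic operators with nonsmooth coefficients, Math. Comp. 74 (2005) 1179--1199.
\bibitem{BH} M. Bebendorf, W. Hackbusch, Existence of $\cH$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients, Numer. Math. 95 (2003) 1--28.
\bibitem{Bo} S. B\"orm, Approximation of solution operators of elliptic partial differential equations by $\cH$- and $\cH^2$-matrices, Numer. Math. 115 (2010) 165--193.
\bibitem{Bo2} S. B\"orm, Efficient Numerical Methods for Non-local Operators, EMS, 2010.
\bibitem{BuH} E. Burman, P. Hansbo, Edge stabilization for Galerkin approximations of convection-diffusion-reaction problems, Comput. Methods Appl. Mech. Engrg. 193 (2004) 1437--1453.
\bibitem{FMP} M. Faustmann, J. M. Melenk, D. Praetorius, $\cH$-matrix approximability of the inverses of FEM matrices, Numer. Math. 131 (2015) 615--642.
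\bibitem{HMP} M. Hauck, C. Ma, D. Peterseim, Local approximation of $A$-harmonic functions and the super-localization conjecture, arXiv:2610.25230 (2026).
\bibitem{Jin} K. Jin, Local approximation widths for elliptic equations with measurable coefficients, manuscript (2026), as cited in \cite{HMP}.
\bibitem{LB} S. Le Borne, $\cH$-matrices for convection-diffusion problems with constant convection, Computing 70 (2003) 261--274.
\bibitem{LB2} S. Le Borne, Hierarchical matrices for convection-dominated problems, in: Domain Decomposition Methods in Science and Engineering, Springer, 2005.
\bibitem{LW} P. Li, J. Wang, Counting dimensions of $L$-harmonic functions, Ann. of Math. 152 (2000) 645--658.
\bibitem{Ma} C. Ma, A unified framework for multiscale spectral generalized FEMs and low-rank approximations to multiscale PDEs, Found. Comput. Math. 26 (2026) 1699--1758.
\bibitem{S} A. Saunier, L. Agelas, A. Anciaux Sedrakian, I. Ben Gharbia, X. Claeys, Hierarchical matrix approximability of inverse of convection dominated finite element matrices, arXiv:2512.04824 (2025).
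\bibitem{Tr} L. N. Trefethen, Group velocity in finite difference schemes, SIAM Rev. 24 (1982) 113--136.
\end{thebibliography}

\end{document}
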